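\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}

\title{GRAPH SMOOTHING VIA RANDOM SPANNING FORESTS:\\ A SHORT PROOF BY CONDITIONING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pilavci, Amblard, Barthelm\'e and Tremblay showed that a random spanning forest provides two unbiased estimators of a Tikhonov-smoothed graph signal, and found their exact variances. Their proof relies on the matrix-forest theorem. We derive all of these statements in a few lines from the definition of the forest. The key fact is that the residual of the smoothing equation at a node is centered, given the state of all the other nodes. No determinant, random walk or bijection is needed, and the matrix-forest formula for the root of a node comes out as a special case.
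\end{abstract}

\section{Introduction}
\label{sec:intro}

To smooth a signal $\vec{y}\in\mathbb{R}^n$ on a graph with Laplacian $\ma{L}$, a standard method is to choose $q>0$ and compute
\begin{equation}
\hat{\vec{x}}=\argmin_{\vec{z}\in\mathbb{R}^n}\; q\|\vec{y}-\vec{z}\|^2+\vec{z}^t\ma{L}\vec{z}.
\end{equation}
The minimizer is the unique solution of a linear system:
\begin{equation}
\label{eq:system}
(q\ma{I}+\ma{L})\hat{\vec{x}}=q\vec{y},\qquad\text{that is,}\qquad
\hat{\vec{x}}=\ma{K}\vec{y},\quad \ma{K}=q(q\ma{I}+\ma{L})^{-1}.
\end{equation}
Pilavci, Amblard, Barthelm\'e and Tremblay~\cite{pabt20} estimate $\hat{\vec{x}}$ from a random rooted spanning forest. Each node receives either the value of $\vec{y}$ at its root or the average of $\vec{y}$ over its tree. Their main result (Propositions~1 and~2 of~\cite{pabt20}) is that both estimators are unbiased, with total variances $\vec{y}^t(\ma{I}-\ma{K}^2)\vec{y}$ and $\vec{y}^t(\ma{K}-\ma{K}^2)\vec{y}$ respectively.

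\medskip\noindent\textbf{State-of-the-art.}
The proofs in~\cite{pabt20} and in its journal version~\cite{pabt21} quote two results of Avena and Gaudilli\`ere~\cite{ag13,ag18}. One is the law of the roots given the partition into trees. The other, which carries the difficulty, is
\begin{equation}
\label{eq:mft}
\mathbb{P}(\text{the root of $i$ is $j$})=\ma{K}_{ij}.
\end{equation}
This is the matrix-forest formula of Chebotarev and Shamis~\cite{cs97}, and a case of the Freidlin--Wentzell formula for hitting distributions~\cite{fw,catoni}. There are three main routes to it. The first goes through determinants, using the all-minors matrix-tree theorem~\cite{ca02} or the Cauchy--Binet formula~\cite{jaquard}. The second reads it off the first walk of Wilson's algorithm~\cite{ag13,moumeni}, and so rests on the correctness of that algorithm~\cite{wilson}.

The third route, found in Pitman and Tang~\cite[Section~2]{pt18}, is the simplest we know of and the closest to ours. It checks the linear equation at each node $i$. For each possible root, both sides are expanded as sums over pairs made of a node and a forest. The pairs are split into two classes. One class is common to the two sides, and the other is matched by a weight-preserving bijection that redirects the edge leaving $i$.

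\medskip\noindent\textbf{Contribution.}
We keep from~\cite{pt18} the plan of checking one equation by varying one edge. Our observation is the identity~\eqref{eq:key} below: in every forest, the residual of~\eqref{eq:system} at node $i$ is a multiple of the estimator at $i$ minus its own conditional mean. The expansion, the case distinction and the bijection are then unnecessary. The resulting proof:
\begin{itemize}
\item gives the means and variances of both estimators, on every finite weighted undirected graph;
\item quotes no result on forests, and uses only conditional expectation on a finite probability space and the invertibility of $q\ma{I}+\ma{L}$;
\item also covers the version with a node-dependent $q$ established in~\cite{pabt21}.
\end{itemize}
The statements are those of~\cite{pabt20,pabt21}. What we contribute is the proof.

\medskip\noindent\textbf{Structure of the paper.}
Section~\ref{sec:background} contains the definitions and Section~\ref{sec:estimators} the proofs. Section~\ref{sec:illustration} works through a small example, and Section~\ref{sec:conclusion} sums up.

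\section{Background}
\label{sec:background}

\noindent\textbf{Notations and preliminary definitions.}
The graph has node set $\mathcal{V}=\{1,\ldots,n\}$ and weights $\ma{W}_{ij}=\ma{W}_{ji}\geq0$. Its edges are the pairs of distinct nodes with positive weight, and it need not be connected. The Laplacian acts by
\begin{equation}
\label{eq:laplacian}
(\ma{L}\vec{z})_i=\sum_j\ma{W}_{ij}(z_i-z_j).
\end{equation}
It is symmetric, and $\vec{z}^t\ma{L}\vec{z}=\frac12\sum_{i,j}\ma{W}_{ij}(z_i-z_j)^2\geq0$. Hence $q\ma{I}+\ma{L}$ is invertible and $\ma{K}$ is symmetric. In particular, any random vector $\vec{z}$ with mean $\hat{\vec{x}}=\ma{K}\vec{y}$ satisfies
\begin{equation}
\label{eq:variance}
\E\|\vec{z}-\hat{\vec{x}}\|^2=\sum_i\var(z_i)=\E\|\vec{z}\|^2-\vec{y}^t\ma{K}^2\vec{y}.
\end{equation}

\medskip\noindent\textbf{Random spanning forests (RSFs).}
A rooted spanning forest $\phi$ assigns a \emph{state} to each node $i$: either $i$ is a root, or it has one arrow $i\to j$ to a neighbour. The only constraint is that the arrows form no directed cycle, with $i\to j\to i$ counted as a cycle. Following the arrows from $i$ therefore leads to a root $r_\phi(i)$. The RSF is the random forest $\Phi$ with law
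\begin{equation}
\label{eq:law}
\mathbb{P}(\Phi=\phi)\;\propto\prod_{i\text{ root of }\phi}q\;\prod_{(i\to j)\in\phi}\ma{W}_{ij}.
\end{equation}
This product has one factor per node, which depends only on the state of that node.

Let $F$ be the unrooted forest obtained from $\Phi$ by forgetting roots and orientations. As $\ma{W}$ is symmetric, all the ways of choosing one root per tree of $F$ have the same weight in~\eqref{eq:law}, a remark also made in~\cite[Section~1.2]{ag13}. Consequently,
\begin{equation}
\label{eq:uniform}
\text{given $F$, the root of each tree is uniform among the nodes of that tree.}
\end{equation}

\section{RSF-based estimators}
\label{sec:estimators}

\noindent\textbf{The root estimator.}
The first estimator of~\cite{pabt20} is $\tilde{x}(i)=y_{r_\Phi(i)}$.

\begin{proposition}
\label{prop:root}
For all $q>0$ and $\vec{y}\in\mathbb{R}^n$, we have $\E[\tilde{\vec{x}}]=\hat{\vec{x}}$ and
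\[
\E\|\tilde{\vec{x}}-\hat{\vec{x}}\|^2=\sum_i\var(\tilde{x}(i))=\vec{y}^t(\ma{I}-\ma{K}^2)\vec{y}.
\]
\end{proposition}

\begin{proof}
Fix a node $i$ and condition on the states of all the other nodes, writing $\E_i$ for the conditional expectation. This determines the set $B$ of nodes whose path to the root passes through $i$, including $i$ itself. For $j\in B$ we have $\tilde{x}(j)=\tilde{x}(i)$. For $j\notin B$ the path avoids $i$, so the conditioning determines $\tilde{x}(j)$.

An arrow $i\to j$ would close a cycle exactly when $j\in B$. Put $c=q+\sum_{j\notin B}\ma{W}_{ij}$. By~\eqref{eq:law}, node $i$ is a root with conditional probability $q/c$, and then $\tilde{x}(i)=y_i$. It points to $j\notin B$ with conditional probability $\ma{W}_{ij}/c$, and then $\tilde{x}(i)=\tilde{x}(j)$. Since the terms $j\in B$ of~\eqref{eq:laplacian} vanish for $\vec{z}=\tilde{\vec{x}}$,
\begin{equation}
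\label{eq:key}
\big[(q\ma{I}+\ma{L})\tilde{\vec{x}}-q\vec{y}\big]_i
\;=\;c\,\tilde{x}(i)-\Big(q\,y_i+\sum_{j\notin B}\ma{W}_{ij}\,\tilde{x}(j)\Big)
\;=\;c\,\big(\tilde{x}(i)-\E_i[\tilde{x}(i)]\big).
\end{equation}
The conditioning determines $c$, so the right-hand side has mean zero. This holds for every $i$. Thus $\E[\tilde{\vec{x}}]$ solves~\eqref{eq:system} and equals $\hat{\vec{x}}$.

For the variance, let $C$ be the node set of a tree of $F$. By~\eqref{eq:uniform},
\[
\E\Big[\sum_{i\in C}\tilde{x}(i)^2\,\Big|\,F\Big]=|C|\sum_{j\in C}\frac{y_j^2}{|C|}=\sum_{j\in C}y_j^2 .
\]
Adding over the trees gives $\E\|\tilde{\vec{x}}\|^2=\vec{y}^t\vec{y}$, and~\eqref{eq:variance} gives the formula.
\end{proof}

Formula~\eqref{eq:mft}, which we have not used, is the identity $\E[\tilde{x}(i)]=\hat{x}(i)$ for $\vec{y}$ the indicator of node $j$.

\medskip\noindent\textbf{The tree-average estimator.}
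Let $C(i)$ be the node set of the tree containing $i$. The second estimator of~\cite{pabt20} is
\[
\bar{x}(i)=\frac{1}{|C(i)|}\sum_{j\in C(i)}y_j .
\]
As noted in~\cite{pabt20,pabt21}, it is both a conditional expectation of $\tilde{\vec{x}}$ and an orthogonal projection of $\vec{y}$. We verify these two facts, and nothing more is needed.

\begin{proposition}
\label{prop:average}
For all $q>0$ and $\vec{y}\in\mathbb{R}^n$, we have $\E[\bar{\vec{x}}]=\hat{\vec{x}}$ and
\[
\E\|\bar{\vec{x}}-\hat{\vec{x}}\|^2=\sum_i\var(\bar{x}(i))=\vec{y}^t(\ma{K}-\ma{K}^2)\vec{y}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:uniform}, $\bar{\vec{x}}=\E[\tilde{\vec{x}}\mid F]$, so $\E[\bar{\vec{x}}]=\E[\tilde{\vec{x}}]=\hat{\vec{x}}$. On each tree, $\bar{\vec{x}}$ is constant and $\vec{y}-\bar{\vec{x}}$ sums to zero, so $(\vec{y}-\bar{\vec{x}})^t\bar{\vec{x}}=0$. Hence $\E\|\bar{\vec{x}}\|^2=\vec{y}^t\E[\bar{\vec{x}}]=\vec{y}^t\ma{K}\vec{y}$, and~\eqref{eq:variance} gives the formula.
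\end{proof}

This completes the proof of the main result of~\cite{pabt20}.

\medskip\noindent\textbf{Generalisation.}
Let $\ma{Q}=\mathrm{diag}(q_1,\ldots,q_n)$ with all $q_i>0$, and give a root $i$ the factor $q_i$ in~\eqref{eq:law}. The target is now $\hat{\vec{x}}=\ma{K}\vec{y}$ with $\ma{K}=(\ma{Q}+\ma{L})^{-1}\ma{Q}$. It is asserted without proof in~\cite{pabt20} that both propositions carry over unchanged. Taken literally this is false (see Section~\ref{sec:illustration}), because averages and norms have to be weighted. The correct statement appears in~\cite{pabt21}. To state it, set
\[
q(C)=\sum_{j\in C}q_j,\qquad
\bar{x}_{\ma{Q}}(i)=\frac{1}{q(C(i))}\sum_{j\in C(i)}q_jy_j,\qquad
\|\vec{z}\|_{\ma{Q}}^2=\vec{z}^t\ma{Q}\vec{z}.
\]

\begin{proposition}
\label{prop:general}
In this setting, $\E[\tilde{\vec{x}}]=\E[\bar{\vec{x}}_{\ma{Q}}]=\hat{\vec{x}}$ and
\[
\E\|\tilde{\vec{x}}-\hat{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^t(\ma{Q}-\ma{K}^t\ma{Q}\ma{K})\vec{y},\qquad
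\E\|\bar{\vec{x}}_{\ma{Q}}-\hat{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^t(\ma{Q}\ma{K}-\ma{K}^t\ma{Q}\ma{K})\vec{y}.
\]
\end{proposition}

\begin{proof}
The derivation of~\eqref{eq:key} involves only the factor of node $i$, so it holds with $q_i$ in place of $q$. It yields $(\ma{Q}+\ma{L})\E[\tilde{\vec{x}}]=\ma{Q}\vec{y}$. Since $\ma{Q}+\ma{L}$ is positive definite, $\E[\tilde{\vec{x}}]=\hat{\vec{x}}$.

Given $F$, a choice of roots has probability proportional to the product of their factors. The root of a tree $C$ is therefore $j\in C$ with probability $q_j/q(C)$. It follows that $\bar{\vec{x}}_{\ma{Q}}=\E[\tilde{\vec{x}}\mid F]$, which is thus unbiased, and that
\[
\E\big[\|\tilde{\vec{x}}\|_{\ma{Q}}^2\bigm| F\big]=\sum_C q(C)\sum_{j\in C}\frac{q_j\,y_j^2}{q(C)}=\vec{y}^t\ma{Q}\vec{y}.
\]
On each tree, $\bar{\vec{x}}_{\ma{Q}}$ is constant and $\ma{Q}(\vec{y}-\bar{\vec{x}}_{\ma{Q}})$ sums to zero, so $\E\|\bar{\vec{x}}_{\ma{Q}}\|_{\ma{Q}}^2=\vec{y}^t\ma{Q}\,\E[\bar{\vec{x}}_{\ma{Q}}]=\vec{y}^t\ma{Q}\ma{K}\vec{y}$. Subtracting $\|\hat{\vec{x}}\|_{\ma{Q}}^2=\vec{y}^t\ma{K}^t\ma{Q}\ma{K}\vec{y}$ from these two second moments gives the two formulas.
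\end{proof}

\section{Illustration}
\label{sec:illustration}

\noindent\textbf{A graph with two nodes.}
Take $\ma{W}_{12}=1$, $(q_1,q_2)=(1,2)$ and $\vec{y}=(1,0)^t$. Then $\ma{K}=\frac15\left(\begin{smallmatrix}3&2\\1&4\end{smallmatrix}\right)$ and $\hat{\vec{x}}=(\frac35,\frac15)^t$. There are three forests:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c}
\text{forest}&\text{probability}&\tilde{\vec{x}}^t&\bar{\vec{x}}^t&\bar{\vec{x}}_{\ma{Q}}^t&[(\ma{Q}+\ma{L})\tilde{\vec{x}}-\ma{Q}\vec{y}]_1\\ \hline
\text{no arrow}&2/5&(1,0)&(1,0)&(1,0)&1\\
1\to2&2/5&(0,0)&(\frac12,\frac12)&(\frac13,\frac13)&-1\\
2\to1&1/5&(1,1)&(\frac12,\frac12)&(\frac13,\frac13)&0
\end{array}
\]
The last column shows~\eqref{eq:key} for $i=1$. If node $2$ is a root, then $c=2$ and $\E_1[\tilde{x}(1)]=\frac12$, and the residual is $\pm1$ with equal probabilities. If $2\to1$, then node $1$ must be a root, and the residual vanishes.

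\medskip\noindent\textbf{The weights are necessary.}
The estimators $\tilde{\vec{x}}$ and $\bar{\vec{x}}_{\ma{Q}}$ have mean $\hat{\vec{x}}$ and weighted mean squared errors $\frac{14}{25}$ and $\frac{4}{25}$, as Proposition~\ref{prop:general} predicts. The unweighted average $\bar{\vec{x}}$ has mean $(\frac7{10},\frac3{10})^t$, so it is biased. Likewise, the unweighted total variance of $\tilde{\vec{x}}$ is $\frac{10}{25}$, whereas $\vec{y}^t(\ma{I}-\ma{K}^2)\vec{y}=\frac{14}{25}$.

\section{Conclusion}
\label{sec:conclusion}

The analysis of RSF smoothing needs only two conditional laws, and both can be read off the definition of the forest. Forgetting the state of one node shows that the mean of the root estimator solves the smoothing equation. Forgetting the roots then gives the second estimator and both variances.

\end{document}
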